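# Dominated ℓ₁ Embeddings of Series-Parallel Graphs from a Single Distance Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brinkman, Karagiozova, and Lee showed that every $n$-point series-parallel metric embeds into $L_1$ with $s$-Lipschitz coordinates and distortion $O(1+\sqrt{\log n/\log 2s})$, and that this is optimal for each $s\ge 1$. We give a short, self-contained proof of their theorem. The upper bound comes from two independent facts.

—After the edges of a series-parallel graph are suitably shortened, by factors of at most 3, the distance from a terminal varies by $\Omega(d(x,y))$ along *every* path from $x$ to $y$. Here edges are viewed as intervals.

—On any graph, a piecewise linear 1-Lipschitz function with this property yields the required embedding when bumps with random signs are added to it.

We also include a direct proof of the matching lower bound.

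**Keywords:** Series-parallel graphs, Lipschitz light maps, dominated embeddings

## 1. INTRODUCTION

An embedding of a finite metric space into $L_1$ can be viewed as a random map to the line that preserves distances on average. Some applications also need a bound on how far any single outcome stretches distances.

For a finite metric space $(X,d)$ and $s\ge1$, let $c_1^{\mathrm{dom}(s)}(X)$ be the least $D$ for which some random map $F:X\to\mathbb R$ has these two properties:

1. $F$ is $s$-Lipschitz with probability one.
2. $d(x,y)/D\le \mathbb E|F(x)-F(y)|\le d(x,y)$ for all $x,y\in X$.

The case $s=1$ was introduced by Matoušek and Rabinovich [8].

**Why the parameter matters.** For $s=1$, such embeddings bound the gap between vertex-capacitated flows and vertex cuts [4]. For general $s$, sampling copies of $F$ gives an embedding into $\ell_1^{O(sD\log n)}$ with distortion $O(D)$, where $n=|X|$ (see [1] and [2, Theorem 1.3]).

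### 1.1 Results and related work

For $n\ge2$ and $s\ge1$, put
$$\Lambda(n,s)=\max\left\{1,\sqrt{\frac{\log_2 n}{\ln 2s}}\right\}.$$
We reprove the main theorem of Brinkman, Karagiozova, and Lee.

**THEOREM 1.1** ([2, Theorem 1.5]). *Let $n\ge 2$ and $s\ge1$. Every set $X$ of $n$ vertices of a weighted series-parallel graph, with the shortest-path metric, satisfies*
$$c_1^{\mathrm{dom}(s)}(X)=O(\Lambda(n,s)).$$
*Conversely, the vertex set of some $n$-vertex weighted series-parallel graph satisfies $c_1^{\mathrm{dom}(s)}(X)=\Omega(\Lambda(n,s))$. The implied constants are universal.*

The bound is written as $O(\sqrt{\log n/\log s})$ in [2]. The function $\Lambda$ makes its meaning explicit for $s$ near 1 and for $s>n$.

**The earlier proof.** The argument in [2] first rescales edges, following Gupta, Newman, Rabinovich, and Sinclair [5]. It then folds the graph into a product of two trees of "bundles," a step whose analysis is deferred to a full version. Finally it regularizes the bundles, embeds bundles and trees by different random processes, and glues the results. We know of no other proof of the theorem. Our proof keeps the rescaling and uses one random process. It needs no folding, regularization, tree embedding, or gluing.

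**Light maps.** The property of the distance function described in the abstract is the *Lipschitz lightness* of Cheeger and Kleiner [3]. They proved that a space with a Lipschitz light map to $\mathbb R$ embeds into $L_1$, using inverse limits of graphs and a diffusion of cuts. Theorem 3.1 below is a version of their result for finite subsets of graphs, with the additional control on coordinates that we need. Essentially the same property appears in the Markov type arguments of [2, Proposition 1.4 and Lemma 5.2], which build on Naor, Peres, Schramm, and Sheffield [9]. There it is established for the distance from the root in a tree of bundles, but is not used for embedding.

**Unrestricted embeddings.** Constant distortion in $L_1$ is due to [5] for series-parallel graphs, and has recently been announced for planar graphs and graphs of bounded treewidth [11]. Those statements place no bound on individual coordinates.

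None of these results is assumed in our proof of Theorem 1.1.

### 1.2 Techniques & proof overview

**Random bumps.** Given a light function $\psi$, we cut its range along randomly shifted dyadic grids, a standard device in metric decomposition (compare [6]). The connected components of the resulting bands form a hierarchy of *cells*. We add a bump with a random sign to each cell that holds some, but at most half, of its parent's points of $X$. Lightness puts $x$ and $y$ in different cells at a scale of at least $\Omega(d(x,y))$, and a single bump then separates them.

The slope of the perturbed function is a martingale with at most $\log_2 n$ nontrivial steps, and we stop it when it becomes large. The stopped multiplicative martingale, its second-moment estimate, and the idea of skipping the largest child are adapted from the bundle embedding of [2].

**Structure theorem.** Inside a two-terminal piece, the distance from the root is the minimum of two functions, one for each terminal. A path leaving one terminal either ends close to it or meets a point where the two functions agree. Together with the rescaling of [5], this observation proves lightness on the graph itself.

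## 2. PRELIMINARIES

Graphs are finite and connected, have positive edge lengths, and may have parallel edges. We regard each edge as an interval, so the shortest-path metric $d$ is defined at all points of the graph. Paths may begin and end inside edges.

When a continuous function $\psi:G\to\mathbb R$ is understood, the *oscillation* of a path $P$ is $\operatorname{osc}(P)=\max_P\psi-\min_P\psi$. For $K\ge1$, we call $\psi$ **$K$-light** if it is 1-Lipschitz, is piecewise linear with finitely many pieces, and satisfies
$$d(x,y)\le K\operatorname{osc}(P)$$
for all $x,y\in G$ and every path $P$ from $x$ to $y$.

### 2.1 Series-parallel metrics

A *series-parallel* (SP) graph has two distinct *terminals*. It is either a single edge or a composition of two smaller SP graphs, its *parts*. A series composition joins the parts end to end. A parallel composition joins them at both terminals.

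Fix such a recursive description of $G$. The graphs occurring in it, from single edges up to $G$, are its *pieces*. By induction, a piece $H$ meets the edges outside it only at its own terminals, and any terminal of $G$ lying in $H$ is a terminal of $H$.

Let $d_H$ be the path metric within $H$, and let $L(H)$ be the $d_H$-distance between its terminals. If $H$ has parts $H_1,H_2$, then $L(H)=L(H_1)+L(H_2)$ in the series case, and $L(H)=\min\{L(H_1),L(H_2)\}$ in the parallel case.

Requiring positive lengths loses nothing. Replacing zero lengths by sufficiently small positive ones changes each nonzero distance between vertices by a factor of at most 2.

## 3. EMBEDDINGS

The following theorem applies to arbitrary graphs.

**THEOREM 3.1.** *If $G$ has a $K$-light function $\psi$, then for every set $X\subseteq G$ of $n\ge2$ points and every $s\ge1$,*
$$c_1^{\mathrm{dom}(s)}(X)\le 512\,K\,\Lambda(n,s).$$

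Theorem 4.1 will provide such a function, with $K=54$, on every SP graph. Together the two theorems give the upper bound in Theorem 1.1.

### 3.1 Bumps: Basic construction

Set $\delta=1/\Lambda(n,s)$, so that $\delta\le1$ and $\delta^2\log_2n\le\ln 2s$. Scale $d$ and $\psi$ by a common factor so that $G$ has diameter at most 1. Choose $m$ with $2^{-m}<d(x,y)/K$ for all distinct $x,y\in X$.

**Cells.** Pick $\theta$ uniformly in $[0,1]$ and define
$$\tau_j(z)=\operatorname{dist}\bigl(\psi(z),\ \theta+2^{-j}\mathbb Z\bigr),\qquad 1\le j\le m+1 .$$
Then $\tau_1\ge\tau_2\ge\cdots$. These functions have finitely many zeros, except for finitely many values of $\theta$, which we discard.

A *$j$-cell* is a connected component of $\{\tau_j>0\}$, and $G$ is the only 0-cell. For $j\ge1$, each $j$-cell lies in a unique $(j-1)$-cell, its *parent*. We distinguish cells of different levels even if they coincide as sets.

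Let $C$ be a $j$-cell with $1\le j\le m$. Its *bump* is $b_C=\tau_j\mathbf 1_C$, which is continuous because $\tau_j$ vanishes on the boundary of $C$. The function $\psi$ maps $C$ into one grid interval of length $2^{-j}$, and maps each child $C'$ into one half of that interval. Hence
$$b_C=\sigma_{C'}\,\psi+\text{const}\quad\text{on }C', \tag{1}$$
for a sign $\sigma_{C'}\in\{-1,1\}$.

Call $C$ *active* if $0<|C\cap X|\le\frac12|\hat C\cap X|$, where $\hat C$ is its parent. Each cell has at most $\log_2 n$ active ancestors.

**The map.** Given $\theta$, assign independent uniform signs $\varepsilon_C$ to the cells. We define *slopes* $M_C$ and *amplitudes* $a_C$ from the top down. Put $M_C=1$ for every 1-cell. For a cell $C$ at level $1,\dots,m$ and each child $C'$ of $C$, put
$$a_C=\begin{cases}\delta M_C&\text{if $C$ is active and } M_C\le 4s,\\ 0&\text{otherwise,}\end{cases}
\qquad M_{C'}=M_C+\sigma_{C'}\varepsilon_Ca_C. \tag{2}$$
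Both $M_C$ and $a_C$ depend only on the signs of the proper ancestors of $C$. Summing over the cells at levels $1,\dots,m$, define
$$F=\psi+\sum_C\varepsilon_C\,a_C\,b_C .$$

### 3.2 Bumps: Analysis

We write $\mathbb E_\varepsilon$ for expectation over the signs with $\theta$ fixed.

**LEMMA 3.2 (Slopes).** *Every cell $C$ of positive level satisfies*
$$0\le M_C\le 8s,\qquad \mathbb E_\varepsilon M_C=1 .$$
*If $C$ is active, then $\mathbb E_\varepsilon a_C\ge\delta/2$.*

PROOF. A slope changes only when it is at most $4s$, and it is then multiplied by $1\pm\delta\in[0,2]$. This gives the first claim.

Since $\varepsilon_C$ is independent of $(M_C,a_C)$, equation (2) gives
$$\mathbb E_\varepsilon M_{C'}=\mathbb E_\varepsilon M_C,\qquad \mathbb E_\varepsilon M_{C'}^2=\mathbb E_\varepsilon M_C^2+\mathbb E_\varepsilon a_C^2 .$$
So the mean stays equal to 1. The second moment grows only at active cells, and there by a factor of at most $1+\delta^2$. Thus $\mathbb E_\varepsilon M_C^2\le(1+\delta^2)^{\log_2n}\le2s$. For active $C$ we obtain
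$$\frac{\mathbb E_\varepsilon a_C}{\delta}=1-\mathbb E_\varepsilon\bigl[M_C\mathbf 1_{\{M_C>4s\}}\bigr]\ge1-\frac{\mathbb E_\varepsilon M_C^2}{4s}\ge\frac12. \qquad\square$$

**LEMMA 3.3 (Expansion).** *The map $F$ is $8s$-Lipschitz, and $\mathbb E|F(x)-F(y)|\le d(x,y)$ for all $x,y\in G$.*

PROOF. Fix $\theta$. By (1) and (2), we have $F=M_C\psi+\text{const}$ on each $(m+1)$-cell $C$. The zeros of $\tau_{m+1}$ cut a shortest $x$–$y$ path into finitely many segments. Say that the $i$th has length $\ell_i$ and has its interior in the $(m+1)$-cell $C_i$. Since $F$ is continuous and $\psi$ is 1-Lipschitz,
$$|F(x)-F(y)|\le\sum_iM_{C_i}\ell_i,\qquad\text{where }\sum_i\ell_i=d(x,y).$$
The segments do not depend on the signs, so both claims follow from Lemma 3.2. $\square$

**LEMMA 3.4 (Contraction).** *For distinct $x,y\in X$,*
$$\mathbb E|F(x)-F(y)|\ge \frac{\delta\, d(x,y)}{64K}.$$

PROOF. Choose the integer $k$ with $2^{-k}<d(x,y)/K\le2^{1-k}$, so that $1\le k\le m$. Each of $\tau_k(x)$ and $\tau_k(y)$ is uniform on $[0,2^{-k-1}]$. With probability at least $\frac12$, both are therefore at least $2^{-k-3}$. Fix such a $\theta$.

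Both points then belong to cells at every level up to $k$. Their $k$-cells differ, because a path within a $k$-cell has oscillation at most $2^{-k}<d(x,y)/K$. Let $j\le k$ be the first level at which their cells differ. These two cells are disjoint and have the same parent, so at least one is active. By symmetry, assume that the $j$-cell $C$ containing $x$ is active. Then
$$b_C(x)=\tau_j(x)\ge2^{-k-3},\qquad b_C(y)=0 .$$

For each cell $B\ne C$, the sign $\varepsilon_B$ is independent of $\varepsilon_Ca_B$, so $\mathbb E_\varepsilon[\varepsilon_C\varepsilon_Ba_B]=0$. Correlating with $\varepsilon_C$ therefore isolates one term of $F$:
$$\mathbb E_\varepsilon|F(x)-F(y)|\ \ge\ \mathbb E_\varepsilon\bigl[\varepsilon_C(F(x)-F(y))\bigr]\ =\ b_C(x)\,\mathbb E_\varepsilon a_C\ \ge\ \delta\,2^{-k-4}.$$
Averaging over $\theta$ gives at least $\delta2^{-k-5}\ge\delta\,d(x,y)/(64K)$. $\square$

By Lemmas 3.3 and 3.4, the restriction of $F/8$ to $X$ proves Theorem 3.1.

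## 4. THE STRUCTURE THEOREM

**THEOREM 4.1.** *Every weighted SP graph has a 54-light function.*

Call the edge lengths *slack-taut* if, in each parallel composition with $L(H_1)\le L(H_2)$, either $L(H_2)=L(H_1)$ or $L(H_2)\ge3L(H_1)$. The next lemma is a form of the rescaling in [5] (see also [2, Lemma 4.4]).

**LEMMA 4.2 (Rescaling).** *The edge lengths of an SP graph can be made slack-taut by multiplying each by a factor in $[\frac13,1]$.*

PROOF. We assign a factor $\lambda(H)\in[\frac13,1]$ to each piece, starting from $\lambda(G)=1$. In a series composition, both parts inherit $\lambda(H)$. In a parallel composition with $L(H_1)\le L(H_2)$, let $\mu=\lambda(H)L(H_1)/L(H_2)$ and set
$$\lambda(H_1)=\lambda(H),\qquad \lambda(H_2)=\begin{cases}\mu&\text{if }\mu\ge\frac13,\\ 1&\text{otherwise.}\end{cases}$$
Then $\lambda(H_2)L(H_2)$ either equals $\lambda(H_1)L(H_1)$ or is more than three times as large.

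Multiply the length of each edge $e$ by $\lambda(e)$. Induction from the edges upward shows that the new terminal distance within each piece $H$ is $\lambda(H)L(H)$. Hence the new lengths are slack-taut. $\square$

For the next two lemmas, assume that the lengths are slack-taut. Fix a terminal $r$ of $G$ and let
$$\psi(z)=d(r,z).$$
If $H$ is a piece with terminals $u,v$, then any path from $r$ to a point of $H$ visits $\{u,v\}$ and stays in $H$ after its last visit. Consequently
$$\psi(z)=\min\{\psi(u)+d_H(u,z),\ \psi(v)+d_H(v,z)\}\qquad(z\in H). \tag{3}$$

The *spine* of $H$ is the union of the $u$–$v$ paths in $H$ of length $L(H)$. We call $H$ *slack* if $L(H)\ge3d(u,v)$, where $d$ is the distance in all of $G$.

**LEMMA 4.3.** *Let $P$ be a path in a piece $H$, from a terminal $u$ of $H$ to a point $x$. If $x$ lies on the spine of $H$, or if $H$ is slack, then $d(u,x)\le3\operatorname{osc}(P)$.*

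PROOF. Let $v$ be the other terminal and let $w=\operatorname{osc}(P)$. We may assume that $d(u,x)>w$. Then $\psi(u)+d_H(u,x)>\psi(x)$, so the second term attains the minimum in (3) at $x$:
$$d_H(v,x)=\psi(x)-\psi(v). \tag{4}$$
The first term attains the minimum at $u$. By continuity, there is a point $z\in P$ at which both terms equal $\psi(z)$. Adding them gives $\psi(u)+\psi(v)+L(H)\le2\psi(z)\le2\psi(u)+2w$, that is,
$$L(H)\le\psi(u)-\psi(v)+2w. \tag{5}$$

If $x$ is on the spine, then (4) and (5) give
$$d(u,x)\le L(H)-d_H(v,x)\le\psi(u)-\psi(x)+2w\le3w .$$

If $H$ is slack, then (5) gives $3d(u,v)\le d(u,v)+2w$, so $d(u,v)\le w$. By (4),
$$d(u,x)\le d(u,v)+\psi(x)-\psi(v)\le2d(u,v)+w\le3w. \qquad\square$$

**LEMMA 4.4.** *Every path $P$ in a piece $H$, from a terminal $u$ of $H$ to a point $x$, satisfies $d(u,x)\le6\operatorname{osc}(P)$.*

PROOF. Suppose that $A$ is one of the two parts of a piece $B$. The terminals of $A$ lie on the spine of $B$, and so does the whole spine of $A$ unless $A$ is slack. Indeed, the inclusion of spines can fail only in a parallel composition with $L(A)>L(B)$. In that case $L(A)\ge3L(B)$, so $A$ is slack.

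Now descend from $H$ through successive parts to an edge containing $x$. An edge is its own spine. So if none of these parts is slack, then $x$ is on the spine of $H$, and Lemma 4.3 applies.

Otherwise, let $H'$ be the first slack part in the descent. Its terminals lie on the spine of $H$. The path $P$ must visit one of them. Split $P$ at its last such visit, say at $u'$. The first subpath ends on the spine of $H$, and the second runs within $H'$ from $u'$ to $x$. Apply Lemma 4.3 to each. $\square$

PROOF OF THEOREM 4.1. Suppose first that the lengths are slack-taut. The function $\psi$ is 1-Lipschitz. By (3), on each edge it consists of at most two linear segments, of slopes $\pm1$.

Let $P$ be a path from $x$ to $y$. We may assume that it is simple, since removing loops does not increase oscillation. Take a minimal piece $H$ containing $P$. If $H$ is an edge, then $d(x,y)\le2\operatorname{osc}(P)$.

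Otherwise, $P$ lies in neither part of $H$, so it visits a terminal shared by the two parts. There are at most two shared terminals. Cutting $P$ at them gives at most three subpaths, each lying in one part and having an end at a terminal of that part. Lemma 4.4 yields $d(x,y)\le18\operatorname{osc}(P)$.

For general lengths, Lemma 4.2 gives a slack-taut metric $d'$ with $d'\le d\le3d'$, where each edge is rescaled linearly. The function $d'(r,\cdot)$ is 18-light for $d'$, and hence 54-light for $d$. $\square$

## 5. TIGHTNESS

It remains to prove the lower bound in Theorem 1.1. As in [10, 1, 7], the example is the diamond graph. In [2], the bound is deduced from the $L_p$ estimate of Lee and Naor [7]. To keep the paper self-contained, we combine the familiar martingale of edge slopes (see [12]) with an entropy estimate in the spirit of Regev [13].

Let $G_0$ be an oriented edge of length 1. Obtain $G_{j+1}$ from $G_j$ by replacing each edge $(u,v)$ with two oriented paths $u,a,v$ and $u,b,v$, whose edges have length $2^{-j-1}$. Distances ignore the orientations. The replacement preserves distances between existing vertices, and $d(a,b)=2^{-j}$.

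**LEMMA 5.1.** *If $X$ is the vertex set of $G_k$ and $s\ge1$, then $c_1^{\mathrm{dom}(s)}(X)\ge\sqrt{k/(6\ln2s)}$.*

PROOF. Let $F$ satisfy conditions 1 and 2 of the introduction with distortion $D$. Independently of $F$, choose edges $e_j$ of $G_j$ for $0\le j\le k$, with $e_{j+1}$ uniform among the four edges that replace $e_j$. For $e_j=(u,v)$, put $S_j=2^j(F(v)-F(u))$. Then $|S_j|\le s$ and $\mathbb E|S_j|\le1$.

Given $F$ and $e_j$, the increment $\Delta_j=S_{j+1}-S_j$ is uniform on the four values
$$\pm2^j\bigl(2F(a)-F(u)-F(v)\bigr),\qquad\pm2^j\bigl(2F(b)-F(u)-F(v)\bigr).$$
Its conditional mean is zero. By the triangle inequality, its conditional mean absolute value is at least $2^j|F(a)-F(b)|$. Thus $\mathbb E|\Delta_j|\ge1/D$.

Let $\phi(t)=(1+|t|)\ln(1+|t|)-|t|$. Then $\phi''(t)=1/(1+|t|)$ and $0\le\phi(t)\le|t|\ln(1+|t|)$. In Taylor's formula at $S_j$, the linear term has mean zero. Using Cauchy–Schwarz in the second step, we get
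$$\mathbb E\phi(S_{j+1})-\mathbb E\phi(S_j)\ \ge\ \frac12\,\mathbb E\frac{\Delta_j^2}{1+|S_j|+|S_{j+1}|}\ \ge\ \frac{(\mathbb E|\Delta_j|)^2}{6}\ \ge\ \frac1{6D^2}.$$
Summing over $j<k$ gives $k/(6D^2)\le\mathbb E\phi(S_k)\le\ln(1+s)\le\ln2s$. $\square$

Given $n\ge2$, take $k=\lfloor\log_4n\rfloor$. The SP graph $G_k$ has $2+\frac23(4^k-1)\le n$ vertices. Subdivide edges until it has exactly $n$. Distortion is always at least 1 and cannot decrease when points are added, so Lemma 5.1 gives the bound $\Omega(\Lambda(n,s))$. This completes the proof of Theorem 1.1.
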